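\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\Si}{\bm{\Sigma}^{-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Design Formulas\\[1ex]
for Observational Longitudinal Studies}\\[3ex]
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Summary}

This paper concerns the variance formulas of Basaga\~na and Spiegelman for longitudinal studies in which a binary exposure is unbalanced, the time of entry is random and correlated with exposure, and the repeated measures have an arbitrary common covariance matrix. The original derivation inverts information matrices of orders three, four and six. We center the visit times so that they are orthogonal to the intercept, after which each variance is the reciprocal of the minimum of a quadratic in one variable. No information matrix is computed and no assumption is added. We also recover the formulas for compound symmetry, first-order autoregressive and random slopes covariances, and obtain the optimal number of repeated measures without computer algebra.

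\section{Introduction}

Sample size formulas for comparing two groups measured on a common schedule have a long history (Schlesselman 1973, Bloch 1986, Liu \& Liang 1997, Diggle et al.\ 2002). Basaga\~na \& Spiegelman (2022), cited below as BS, treated the observational setting, in which participants enter at different ages and age may be related to exposure. Their paper labels no result as a theorem. We take its main theorem to be the variance formulas of its Section 3.1, valid for any common covariance matrix, from which its expressions for power, sample size and optimal allocation are derived. Related work covers time-varying exposures (Basaga\~na \& Spiegelman 2010, Barrera-G\'omez et al.\ 2013), several age cohorts (Galbraith et al.\ 2017), and random slopes with attrition and group-specific variances (Zhao \& Edland 2021). The only proof we know of the general formulas is the one in Appendix A.1 of BS. It builds and inverts an information matrix for each of three models, evaluates a mixed third moment of the covariates along the way, and uses a further block elimination to allow a nonlinear time trend.

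Our proof combines two classical ideas. The first is that the information about one regression coefficient is the squared distance from its column to the span of the other columns (Frisch \& Waugh 1933, Kiefer \& Wolfowitz 1959). The second is the separation of between-subject from within-subject variation (Maddala 1971, Neuhaus \& Kalbfleisch 1998), carried out here in the metric of the inverse covariance matrix. Both are proved below in the form needed. Traces of them can be seen in BS: the block elimination amounts to centering the exposure, and our within-subject weights appear at the end of a calculation in their Appendix A.1.4. The simplification comes from making the separation first, so that all the models are handled by one scalar identity.

Section~\ref{s:not} gives the models and the two preliminary facts. Section~\ref{s:pow} states the main result and evaluates it for particular covariances. Section~\ref{s:opt} treats allocation under a cost constraint, Section~\ref{s:ex} gives a numerical example, and Section~\ref{s:con} concludes. The main result is proved in Appendix~\ref{a:var} and its consequences in Appendices~\ref{a:cov} and~\ref{a:opt}.

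\section{Notation and Preliminary Results}\label{s:not}

There are $N$ independent participants, and we omit the participant index where possible. Each has an exposure $k\in\{0,1\}$ with prevalence $p\in(0,1)$, and we put $q=1-p$. The response $\mb Y$ is recorded at the $r+1$ times
\[
\mb t=t_0\one+s\,\mb j,\qquad \mb j=(0,1,\dots,r)',\qquad s>0,\quad r\ge1 .
\]
The length of follow-up is $\tau=sr$. The entry time $t_0$ has finite variance $V$ and correlation $\rho_e$ with $k$, where $\rho_e=0$ if $V=0$. As in BS, $t_0$ has the same variance in both exposure groups, and $\Var(\mb Y\mid k,t_0)=\Sg$ is a fixed positive definite matrix.

We consider three models for $\E(\mb Y\mid k,t_0)=\mb X\mb b$: a constant mean difference (CMD), a linearly divergent difference (LDD), and separate between- and within-subject effects of time (B\&W). They are
\begin{align}
\text{CMD:}\quad \mb X\mb b&=(\beta_0+\beta_2k)\one+\beta_1\mb t,\label{cmd}\\
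\text{LDD:}\quad \mb X\mb b&=(\gamma_0+\gamma_2k)\one+(\gamma_1+\gamma_3k)\mb t,\label{ldd}\\
\text{B\&W:}\quad \mb X\mb b&=(\eta_0+\eta_1t_0+\eta_3k+\eta_4kt_0)\one+(\eta_2+\eta_5k)\,s\,\mb j.\label{bw}
\end{align}
The coefficient of interest is the last one, $\mb c'\mb b$ with $\mb c=(0,\dots,0,1)'$, namely $\beta_2$, $\gamma_3$ or $\eta_5$. The other columns of $\mb X$ are the nuisance columns. The asymptotic variance of the generalized least squares (GLS) estimator of $\mb c'\mb b$ is $v/N$, where
\[
v=\mb c'\mb M^{-}\mb c,\qquad \mb M=\E(\mb X'\Si\mb X).
\]
Here $\mb M^-$ is the inverse of $\mb M$ or, if the nuisance columns are collinear, any matrix with $\mb M\mb M^-\mb M=\mb M$.

For a random vector $\mb w$ let $Q(\mb w)=\E(\mb w'\Si\mb w)$. The first preliminary fact is that
\begin{equation}\label{min}
\frac1v=\min\{Q(\mb X\mb b):\mb c'\mb b=1\}
\end{equation}
whenever the minimum is positive (Appendix~\ref{a:min}). For the second, let $\mb A=(\one,\mb j)'\Si(\one,\mb j)$ and define
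\[
a=A_{11},\qquad m=\frac{A_{12}}{a},\qquad \mb u=s(\mb j-m\one),\qquad
h=\mb u'\Si\mb u=\frac{s^2\det\mb A}{a}.
\]
Both $a$ and $h$ are positive, and $m$ is chosen so that $\one'\Si\mb u=0$. With $T=t_0+sm$ we therefore have, for any square-integrable scalar random variables $x$ and $y$,
\begin{equation}\label{split}
\mb t=T\one+\mb u,\qquad Q(x\one+y\mb u)=a\,\E(x^2)+h\,\E(y^2).
\end{equation}
Thus $a$ measures what one participant tells us about a level, and $h$ what that participant's own changes tell us about a slope.

\section{Power and Sample Size}\label{s:pow}

\subsection{General covariance matrix}\label{s:main}

The main result is the following. Put $W=(1-\rho_e^2)V$. Then, for every positive definite $\Sg$,
\begin{align}
v_{\rm CMD}&=\frac{h+aV}{pq\,a\,(h+aW)}
 =\frac{s^2\det\mb A+a^2V}{pq\,a\,[s^2\det\mb A+a^2(1-\rho_e^2)V]},\label{vcmd}\\
v_{\rm LDD}&=\frac1{pq\,(h+aW)}
 =\frac{a}{pq\,[s^2\det\mb A+a^2(1-\rho_e^2)V]},\label{vldd}\\
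v_{\rm B\&W}&=\frac1{pq\,h}=\frac{a}{pq\,s^2\det\mb A}\label{vbw}
\end{align}
(Appendix~\ref{a:main}). In particular, $v_{\rm CMD}=1/(pqa)$ if $V=0$ or $\rho_e=0$. Since $a$ is the sum of the entries of $\Si$, these are formulas (3.2)--(3.4) of BS and the display following them. The CMD formulas also hold for $r=0$, where $h=0$, provided their denominators are nonzero.

The result has two supplements. First, suppose that $k$ and $t_0$ are independent. Then \eqref{vcmd} and \eqref{vldd} are unchanged if finitely many square-integrable functions of time, or visit indicators, are added to the model as nuisance columns. Under CMD the linear time term may also be dropped (Appendix~\ref{a:f}).

Second, suppose that the model $\E(Y_j-Y_{j-1}\mid k,t_0)=\lambda_0+\lambda_1k$ is fitted by GLS to the successive differences. Then
\begin{equation}\label{diff}
\hat\lambda_1=s\,\hat\eta_5
\end{equation}
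in every sample containing both groups, so the two analyses give the same test (Appendix~\ref{a:diff}). BS print the factor $s$ on the other side. This is a slip, since differencing \eqref{bw} gives $\lambda_1=s\eta_5$, and it does not affect the test.

For an effect of size $\theta\ne0$, the design criterion is the usual normal approximation $\Phi(\sqrt{N/v}\,|\theta|-z_{1-\alpha/2})$ to the power of the level-$\alpha$ Wald test. Equating it to $\pi$ gives
\begin{equation}\label{N}
N=v\,(z_\pi+z_{1-\alpha/2})^2/\theta^2 .
\end{equation}
For a particular covariance it remains only to find $a$ and $h$ (Appendix~\ref{a:cov}). The next three cases give the entries of Table 1 of BS. We write $S_r=r(r+1)(r+2)/12$.

\subsection{Compound symmetry (CS)}

With common variance $\sigma^2$ and common correlation $\rho$,
\begin{equation}\label{cs}
a=\frac{r+1}{\sigma^2(1+r\rho)},\qquad h=\frac{s^2S_r}{\sigma^2(1-\rho)}.
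\end{equation}
When $V=0$ these give the formulas of Bloch (1986) and Diggle et al.\ (2002).

\subsection{Damped exponential}

Section~\ref{s:main} applies to any positive definite damped exponential covariance. Closed forms are available at its two extremes, CS and AR(1). For AR(1), $\Sigma_{jj'}=\sigma^2\phi^{|j-j'|}$ with $\phi=\rho^s\in[0,1)$. Setting $\psi=(1-\phi)/(1+\phi)$,
\begin{equation}\label{ar}
a=\frac{1+r\psi}{\sigma^2},\qquad
h=\frac{s^2r}{12\sigma^2}\Big[3r+(r^2-1)\psi+\frac3\psi\Big].
\end{equation}

\subsection{Random intercepts and slopes (RS)}

Let $V=0$ and measure time from entry. Then $\Sg=\mb Z\mb D\mb Z'+\sigma_w^2\mb I$, where $\mb Z=(\one,s\mb j)$, $\mb D$ is the covariance matrix of the random effects, $D_{22}=\sigma_{b_1}^2$ and $\sigma_w^2>0$. With $\mb G=\mb D+\sigma_w^2(\mb Z'\mb Z)^{-1}$,
\begin{equation}\label{rs}
a=\frac{G_{22}}{\det\mb G},\qquad
\frac1h=G_{22}=\sigma_{b_1}^2+\frac{\sigma_w^2}{s^2S_r}.
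\end{equation}
The second formula goes back to Schlesselman (1973). It reduces to the CS value when $\sigma_{b_1}^2=0$ and $\sigma_w^2=\sigma^2(1-\rho)$.

\section{Optimal Allocation}\label{s:opt}

Suppose that a participant's first measurement costs $c_1$ and each later one costs $c_1/\kappa$, with $\kappa\ge1$. The total cost is $Nc_1(\kappa+r)/\kappa$, and its product with the variance $v/N$ does not involve $N$. For a given effect, maximizing power at fixed cost and minimizing cost at fixed power are therefore the same problem: minimize $(\kappa+r)v$ over $r$. The budget, or \eqref{N}, then determines $N$. As in the analytic results of BS, we take $V=0$ and treat $N$ and $r$ as continuous. Proofs are in Appendix~\ref{a:opt}.

\subsection{Fixed interval between measurements}

Under CMD and CS with $0<\rho<1$, the optimum over $r\ge0$ is the classical one (Cochran 1977, Raudenbush 1997),
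\begin{equation}\label{optcmd}
r_{opt}=\max\Big\{0,\ \sqrt{(\kappa-1)(1-\rho)/\rho}-1\Big\}.
\end{equation}
Under LDD put $\delta=s^2\sigma_{b_1}^2/(12\sigma_w^2)$. For CS, where $\delta=0$, $r$ should be as large as is feasible. For RS with $\delta>0$, the equation
\begin{equation}\label{opts}
\kappa=\frac{r^2[\delta(r+1)^2(r+2)^2-2r-3]}{3r^2+6r+2}
\end{equation}
has exactly one positive root, and $r_{opt}$ is the greater of that root and $1$.

\subsection{Fixed length of follow-up}

Formula \eqref{optcmd} is unchanged when $\tau$ is fixed. Under LDD we now put $\delta=\tau^2\sigma_{b_1}^2/(12\sigma_w^2)$. A design with $r>1$ is strictly better than the one with $r=1$ if and only if
\begin{equation}\label{beat}
\delta<g(r),\qquad g(r)=\frac{(\kappa-5)r-2(\kappa+1)}{6(r+1)(r+2)}.
\end{equation}
Hence $r_{opt}=1$ if $\kappa\le5$. Under CS with $\kappa>5$, the better designs are those with $r>2(\kappa+1)/(\kappa-5)$, and they keep improving as $r$ grows. Under RS with $\delta>0$, if \eqref{beat} holds for some $r>1$, then $r_{opt}$ is the larger of the two positive roots of
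\begin{equation}\label{opttau}
\kappa=\frac{r(3r+4)+\delta(r+1)^2(r+2)^2}{r^2-2},
\end{equation}
and otherwise $r_{opt}=1$.

BS express these results through a slope reliability $\rho_b$ at a trial value $\tilde r$. To obtain their form, substitute for $\delta$ the odds $\rho_b/(1-\rho_b)$ multiplied by $1/[\tilde r(\tilde r+1)(\tilde r+2)]$ when $s$ is fixed, or by $\tilde r/[(\tilde r+1)(\tilde r+2)]$ when $\tau$ is fixed. We can also eliminate $r$ from their condition: \eqref{beat} holds for some real $r>1$ exactly when
\begin{equation}\label{thr}
\kappa>5\quad\text{and}\quad \delta<\tfrac16\Big(2\sqrt{\kappa-2}-\sqrt{3(\kappa-1)}\Big)^2 .
\end{equation}

\section{Illustrative Example}\label{s:ex}

The lung function example of BS has $p=0.79$, $r=6$, $s=3$ and, under CS, $\sigma^2=0.3214$ and $\rho=0.857$. By \eqref{cs}, $a=3.546$ and $h=5483$. To detect $|\gamma_3|=0.003548$ with 90\% power at the 5\% level, \eqref{vldd} and \eqref{N} require $N=918$ when $V=0$. If $V=100$, the term $aW$ adds $355$ to $h$ when $\rho_e=0$ and $128$ when $\rho_e=0.8$, giving $N=863$ and $N=897$. These are the three LDD values reported in BS. The spread of entry ages saves few participants because $aW$ is small compared with $h$.

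Under RS with $\tau=18$, $\sigma_w^2=0.0418$ and $\sigma_{b_1}^2=0.000095$, we have $\delta=0.0614$. For $\kappa=20$ the bound in \eqref{thr} is $0.146$, so intermediate visits are worth their cost. The larger root of \eqref{opttau} lies between $13$ and $14$. The better of these integers is $13$, as in BS.

\section{Conclusions}\label{s:con}

The covariance matrix enters the design formulas only through $a$ and $h$, and \eqref{split} shows why. The same identity explains the term $h+aW$ as the sum of longitudinal and cross-sectional information about a slope. It also shows that the assumption of equal entry-time variances is needed only under LDD, where it is easily removed (see \eqref{uneq}).

We have not revisited the comparisons with other test statistics in BS, or the findings they obtained by grid search and numerical integration. The latter include RS with $V>0$, where $\Sg$ varies with $t_0$ and the main result does not apply.

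\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Barrera-G\'omez, J., Spiegelman, D. \& Basaga\~na, X. (2013). Optimal combination of number of participants and number of repeated measurements in longitudinal studies with time-varying exposure. \emph{Stat Med} \textbf{32}.
\item Basaga\~na, X. \& Spiegelman, D. (2010). Power and sample size calculations for longitudinal studies comparing rates of change with a time-varying exposure. \emph{Stat Med} \textbf{29}, 181--92.
\item Basaga\~na, X. \& Spiegelman, D. (2022). The design of observational longitudinal studies. arXiv:2209.12129.
\item Bloch, D. A. (1986). Sample size requirements and the cost of a randomized clinical trial with repeated measurements. \emph{Stat Med} \textbf{5}, 663--7.
\item Cochran, W. G. (1977). \emph{Sampling Techniques}, 3rd edn. Wiley.
\item Diggle, P., Heagerty, P., Liang, K. Y. \& Zeger, S. (2002). \emph{Analysis of Longitudinal Data}, 2nd edn. Oxford University Press.
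\item Frisch, R. \& Waugh, F. V. (1933). Partial time regressions as compared with individual trends. \emph{Econometrica} \textbf{1}, 387--401.
\item Galbraith, S., Bowden, J. \& Mander, A. (2017). Accelerated longitudinal designs: an overview of modelling, power, costs and handling missing data. \emph{Stat Methods Med Res} \textbf{26}, 374--98.
\item Kiefer, J. \& Wolfowitz, J. (1959). Optimum designs in regression problems. \emph{Ann Math Statist} \textbf{30}, 271--94.
\item Liu, G. \& Liang, K. Y. (1997). Sample size calculations for studies with correlated observations. \emph{Biometrics} \textbf{53}, 937--47.
\item Maddala, G. S. (1971). The use of variance components models in pooling cross section and time series data. \emph{Econometrica} \textbf{39}, 341--58.
\item Neuhaus, J. M. \& Kalbfleisch, J. D. (1998). Between- and within-cluster covariate effects in the analysis of clustered data. \emph{Biometrics} \textbf{54}, 638--45.
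\item Raudenbush, S. W. (1997). Statistical analysis and optimal design for cluster randomized trials. \emph{Psychol Methods} \textbf{2}, 173--85.
\item Schlesselman, J. J. (1973). Planning a longitudinal study. II. Frequency of measurement and study duration. \emph{J Chronic Dis} \textbf{26}, 561--70.
\item Zhao, Y. \& Edland, S. D. (2021). Power formulas for mixed effects models with random slope and intercept comparing rate of change across groups. \emph{Int J Biostat}, doi:10.1515/ijb-2020-0107.
\end{list}

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Variance formulas}\label{a:var}

\subsection{Proof of formula \eqref{min}}\label{a:min}

The nonnegative quadratic form $Q(\mb X\mb b)=\mb b'\mb M\mb b$ attains a minimum $I$ on the hyperplane $\mb c'\mb b=1$. At a minimizer, $\mb M\mb b$ is a multiple of $\mb c$, and multiplying by $\mb b'$ shows that $\mb M\mb b=I\mb c$. If $I>0$, then $v=\mb b'\mb M\mb M^-\mb M\mb b/I^2=1/I$. \hfill$\square$

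\subsection{Proof of formulas \eqref{vcmd}--\eqref{vbw}}\label{a:main}

In each model we set the last coefficient to $1$, write $\mb X\mb b=x\one+y\mb u$, and minimize $a\E(x^2)+h\E(y^2)$. By \eqref{min} and \eqref{split}, the minimum is $1/v$.

\medskip\noindent\emph{CMD.} Here $y=\beta_1$ and $x=\beta_0+\beta_1T+k$. Let $C=\Cov(k,t_0)$, so that $C^2=pq\rho_e^2V$. The best $\beta_0$ centers $x$, leaving
\[
a\Var(k+\beta_1t_0)+h\beta_1^2=apq+2aC\beta_1+(h+aV)\beta_1^2 .
\]
The minimum is $apq$ when $C=0$, and in general it is
\[
apq-\frac{a^2C^2}{h+aV}=apq\,\frac{h+aW}{h+aV}.
\]

\noindent\emph{LDD.} Here $y=\gamma_1+k$ and $x=\gamma_0+\gamma_2k+yT$. Since $k$ is binary, $\E(t_0\mid k)$ is linear in $k$ and has variance $\rho_e^2V$. The common within-group variance of $t_0$, and so of $T$, is therefore $W$. The best $\gamma_0$ and $\gamma_2$ center $x$ within each group, where $y$ is constant, giving $\E(x^2)=W\E(y^2)$. This leaves
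\[
(h+aW)\,\E[(\gamma_1+k)^2],
\]
whose minimum is $(h+aW)pq$, at $\gamma_1=-p$.

\medskip\noindent\emph{B\&W.} Here $y=\eta_2+k$ and $x=\eta_0+\eta_1t_0+\eta_3k+\eta_4kt_0+smy$. The choice $\eta_1=\eta_4=0$, $\eta_0=-sm\eta_2$, $\eta_3=-sm$ makes $x=0$. This leaves $h\E[(\eta_2+k)^2]$, whose minimum is $hpq$. \hfill$\square$

\medskip
If the groups have different entry-time variances $W_0$ and $W_1$, only the LDD step changes. We then minimize $q(h+aW_0)\gamma_1^2+p(h+aW_1)(\gamma_1+1)^2$ and obtain
\begin{equation}\label{uneq}
v_{\rm LDD}=\frac1{q(h+aW_0)}+\frac1{p(h+aW_1)} .
\end{equation}

\subsection{Proof for an arbitrary time trend}\label{a:f}

A vector $\mb w=\mb X\mb b$ with $\mb c'\mb b=1$ attains the minimum in \eqref{min} exactly when it satisfies the normal equations, $\E(\mb w'\Si\mb z)=0$ for every nuisance column $\mb z$. If $k$ and $t_0$ are independent, the minimizers found above are $\mb w=(k-p)\mb d$, with $\mb d=\one$ under CMD and $\mb d=(t_0-\E t_0)\one+\mb u$ under LDD. Any added column $\mb f$ is, like $\mb d$, a function of $t_0$ alone, so
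\[
\E(\mb w'\Si\mb f)=\E(k-p)\,\E(\mb d'\Si\mb f)=0 .
\]
Hence $\mb w$ is still a minimizer and $v$ is unchanged. Under CMD it has $\beta_1=0$, so the column $\mb t$ can be dropped. \hfill$\square$

\subsection{Proof of formula \eqref{diff}}\label{a:diff}

Write the B\&W mean of participant $i$ as $x_i\one+y_i\mb u$, with $y_i=\eta_2+\eta_5k_i$. Up to a constant, the GLS criterion is
\[
\sum_i(ax_i^2-2x_i\one'\Si\mb Y_i)+\sum_i(hy_i^2-2y_i\mb u'\Si\mb Y_i).
\]
The two sums can be minimized separately, because $\eta_0$ and $\eta_3$ absorb the term $smy_i$ in $x_i$. So $\hat\eta_5=\bm\ell'(\bar{\mb Y}_1-\bar{\mb Y}_0)$, where $\bm\ell=\Si\mb u/h$ and $\bar{\mb Y}_0,\bar{\mb Y}_1$ are the group means.

Let $\bm\Delta$ be the $r\times(r+1)$ differencing matrix, so that $\bm\Delta\mb u=s\one_r$, and put $\bm\Omega=\bm\Delta\Sg\bm\Delta'$. The entries of $\bm\ell$ sum to zero, so $\bm\ell=\bm\Delta'\bm\omega$ for some $\bm\omega$. Then $\bm\Omega\bm\omega=(s/h)\one_r$ and $s\bm\omega'\one_r=\bm\ell'\mb u=1$. It follows that $s\bm\omega=\bm\Omega^{-1}\one_r/(\one_r'\bm\Omega^{-1}\one_r)$, which is the GLS weight vector for the common mean of the differences within a group. Therefore $\hat\lambda_1=s\bm\omega'\bm\Delta(\bar{\mb Y}_1-\bar{\mb Y}_0)=s\hat\eta_5$. \hfill$\square$

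\section{Proof of formulas \eqref{cs}--\eqref{rs}}\label{a:cov}

Let $\mb e=\mb j-(r/2)\one$, so that $\mb e'\mb e=S_r$. Under CS and AR(1), reversing the order of the visits preserves $\Sg$ and $\one$ and changes the sign of $\mb e$. Hence $\one'\Si\mb e=0$ and $\mb u=s\mb e$.

\medskip\noindent\emph{CS.} The vectors $\one$ and $\mb e$ are eigenvectors of $\Sg$, with eigenvalues $\sigma^2(1+r\rho)$ and $\sigma^2(1-\rho)$. This gives \eqref{cs}.

\medskip\noindent\emph{AR(1).} Given the covariates, $Y_0$ and the variables $Y_j-\phi Y_{j-1}$ are uncorrelated, with variances $\sigma^2$ and $\sigma^2(1-\phi^2)$ respectively. So for any vector $\mb z$,
\[
\sigma^2\mb z'\Si\mb z=z_0^2+\frac1{1-\phi^2}\sum_{j=1}^r(z_j-\phi z_{j-1})^2 .
\]
For $\mb z=\one$ this is $1+r\psi$. For $\mb z=\mb e$ we have $e_j-\phi e_{j-1}=(1-\phi)\big(j-\frac{r+1}2\big)+\frac{1+\phi}2$. The cross terms sum to zero, leaving $r^2/4+\psi r(r^2-1)/12+r/(4\psi)$. This gives \eqref{ar}.

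\medskip\noindent\emph{RS.} Multiplying $\Sg\mb Z(\mb Z'\mb Z)^{-1}=\mb Z\mb G$ on the left by $\mb Z'\Si$ shows that $\mb Z'\Si\mb Z=\mb G^{-1}$. This $2\times2$ matrix has first entry $a$ and determinant $ah$, so $a=G_{22}/\det\mb G$ and $G_{22}=1/h$. Finally, the last diagonal entry of $(\mb Z'\mb Z)^{-1}$ is $1/(s^2S_r)$. \hfill$\square$

\section{Optimal number of repeated measures}\label{a:opt}

\subsection{CMD under CS}

With $n=r+1$, the objective $(\kappa+r)/(pqa)$ is proportional to
\[
\rho n+\frac{(\kappa-1)(1-\rho)}n+\text{constant}.
\]
Minimizing over $n\ge1$ gives \eqref{optcmd}. Neither $s$ nor $\tau$ appears. \hfill$\square$

\subsection{LDD with fixed $s$}

By \eqref{vldd} and \eqref{rs}, the objective is proportional to
\[
\frac{\kappa}{r(r+1)(r+2)}+\frac1{(r+1)(r+2)}+\delta(\kappa+r).
\]
On $r>0$ each of the first two terms is decreasing and strictly log-convex, hence strictly convex. If $\delta=0$, the objective decreases. If $\delta>0$, it is strictly convex and tends to infinity at both ends of $(0,\infty)$. It then has a single stationary point, which is its minimum, and setting the derivative to zero gives \eqref{opts}. \hfill$\square$

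\subsection{LDD with fixed $\tau$}

With $s=\tau/r$, the objective is proportional to
\[
F(r)=(\kappa+r)\Big[\frac r{(r+1)(r+2)}+\delta\Big].
\]
Subtraction gives $F(r)-F(1)=(r-1)[\delta-g(r)]$, which proves \eqref{beat}. Differentiation gives
\[
\frac{(r+1)^2(r+2)^2}{r^2}\,F'(r)=\delta\Big(r+3+\frac2r\Big)^2+3-\kappa+\frac4r+\frac{2\kappa}{r^2}.
\]
Suppose that some $r>1$ satisfies \eqref{beat}, so that $F'$ is negative somewhere beyond $1$. If $\delta=0$, the right side is decreasing, so $F$ keeps falling once it has begun to fall. If $\delta>0$, the right side is strictly convex and tends to infinity at both ends of $(0,\infty)$. It therefore has exactly two zeros, the roots of \eqref{opttau}, and $F$ rises, falls and rises again. The minimum on $[1,\infty)$ is not at $1$, so it is at the larger zero.

It remains to prove \eqref{thr}. If $\kappa\le5$, then $g<0$ on $r>1$. If $\kappa>5$, put $\mu=\sqrt{3(\kappa-1)}$ and $\nu=2\sqrt{\kappa-2}$, so that $\mu<\nu<3\mu/2$. Then
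\[
6g(r)=\frac{\nu^2}{r+2}-\frac{\mu^2}{r+1}
=(\nu-\mu)^2-\frac{[(\nu-\mu)(r+1)-\mu]^2}{(r+1)(r+2)} .
\]
The maximum of $g$ on $r>1$ is thus $(\nu-\mu)^2/6$, attained at $r=\mu/(\nu-\mu)-1>1$. \hfill$\square$

\end{document}
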